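# CRS: A Cube-Root Scheduler and the Sharp Buffer Threshold for Uncoded Multi-Path Transport

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-path protocol must deliver data in order, through a finite receive buffer, over paths whose delays and losses it cannot foresee. We determine what this lack of knowledge costs in the worst case and how much buffer makes up for it. Packets are sent without coding, and delays and losses form an arbitrary sequence that is independent of the scheduler's choices. The benchmark knows the whole sequence and keeps at most $W$ packets in flight. As $W\to\infty$, the best fraction of its long-run goodput that an online scheduler with buffer $B\ge W$ can guarantee in expectation is $(1+o(1))\min\{1,B/(W\log^*W)\}$. When $B/(W\log^*W)\to\infty$ and $\ln B=o(W)$, the fraction lost is $(4+o(1))W/B$. One memoryless rule attains both limits: send the $k$-th oldest unacknowledged packet with probability roughly proportional to $k^{-1/3}$, up to a tuned cutoff. The best deterministic guarantee is exactly $1/W$, for every finite buffer. On $K$ FIFO paths with equal buffers, the randomized competitive ratio is asymptotic to $\log^*\min\{K,B\}$. If the buffer can be chosen freely, the minimax regret over a sufficiently long horizon $T$ is $\Theta(\sqrt{WT})$ for $W\ge2$.**

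***Index Terms*—Competitive analysis, head-of-line blocking, multi-path transport, randomized scheduling, receive buffer.**

## I. Introduction

Multi-path protocols spread one data stream over several paths, and the receiver must put it back in order. A packet held up on one path forces later packets to wait in the receive buffer. Once the buffer is exhausted, no path can carry new data. This head-of-line blocking has shaped the design of MPTCP and its schedulers [2]–[4], and recent data center transports also work within a bounded receive window [5].

A sender that knew every future delay could arrange for packets to arrive in order, so it is natural to try to learn the paths. The OLMS framework of Cai, Chen, Zhang, and Lui [1] does this with a constrained bandit model. Its analysis assumes i.i.d. path characteristics and scores each packet by the path that carries it. Abrupt changes are handled by a monitor outside that analysis. Buffer size and out-of-order delivery are left to future work.

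This leaves a basic question open. *Once data must be delivered in order through a finite buffer, how much is knowledge of the paths worth?* There are two competing pressures. Any outstanding packet may be stalled, which favors sending it again. Its acknowledgment may also be about to arrive, in which case the copy wastes bandwidth. When paths can change arbitrarily, past measurements cannot tell these cases apart.

We answer the question by comparing an online scheduler with a *clairvoyant* one, which knows the outcome of every transmission in advance. The comparison covers every trace of delays and losses that is independent of the scheduler's choices. We consider uncoded scheduling, as in MPTCP and MPQUIC, and let the clairvoyant scheduler keep up to $W$ packets in flight.

Our contributions are as follows.

1) We find a sharp buffer threshold. As $W\to\infty$, a buffer of $(1+o(1))W\log^*W$ packets is necessary and sufficient to guarantee a $1-o(1)$ fraction of the clairvoyant goodput. Here $\log^*$ is the iterated logarithm.

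2) Far above the threshold, and for buffers $B$ subexponential in $W$, we show that the optimal loss is $(4+o(1))W/B$.

3) We give a Cube-Root Scheduler (CRS) that attains both limits without timers or estimates. The matching lower bounds hold even if the scheduler is told the distribution of the trace, so learning cannot improve these limits.

4) We determine the exact deterministic guarantee, the asymptotic competitive ratio on FIFO paths with equal buffers, and the order of the minimax regret for long horizons.

## II. Framework Design

This section defines traces, schedulers, and the performance measures.

### A. Time Slots and Traces

As in [1], time is counted in packet transmissions. Slot $t=1,2,\dots$ is an opportunity to send one packet, offered by a path $p_t$. A path with more bandwidth offers more slots. A packet sent in slot $t$ is acknowledged at the end of slot $t+d_t$, where $d_t\in\{0,1,\dots\}\cup\{\infty\}$ and $\infty$ denotes a loss. Slot $s$ is *in flight* in slot $t$ if $s\le t\le s+d_s$.

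The sequence $(p_t,d_t)_{t\ge1}$ is the *trace*. It is arbitrary, but it does not depend on the scheduler's actions or random choices. A trace is *FIFO* if $t+d_t$ is nondecreasing along the slots of each path. We assume FIFO only where stated.

### B. Schedulers and the Receive Buffer

The sender has packets $1,2,\dots$ ready. In each slot it sends one of them or stays idle, so it can decline any path. A packet may be sent more than once.

Let $A_t$ be the set of packets acknowledged by the end of slot $t$. The *goodput* is the length of the acknowledged prefix,
$$P_t=\max\{j\ge0:\{1,\dots,j\}\subseteq A_t\}.$$
A receive buffer of size $B$ imposes the usual flow control rule: the packet sent in slot $t$ has index at most $P_{t-1}+B$. We call the interval $(P_{t-1},P_{t-1}+B]$ the *window*. This requirement must hold in every slot, so its step-wise violation in the sense of [1] is zero.

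An *online* scheduler knows $p_1,\dots,p_t$ and the acknowledgments received before slot $t$. Our lower bounds also let it see the acknowledgments that unused slots would have produced. A *clairvoyant* scheduler knows the entire trace.

### C. Efficiency and Regret

Let $\mathrm{OPT}_W(T)$ be the largest size of a set of slots, all acknowledged by time $T$, of which at most $W$ are in flight in any slot. This is the goodput of a clairvoyant scheduler with an unlimited buffer and at most $W$ packets in flight. It numbers its packets in order of acknowledgment.

Let $\mathrm{BUF}_W(T)$ be the best goodput of a clairvoyant scheduler with buffer $W$. Then
$$\mathrm{BUF}_W(T)\le \mathrm{OPT}_W(T).\tag{1}$$
To see this, keep one earliest-acknowledged copy of each delivered packet. The kept copies in flight in any slot carry distinct packets of the current window.

An online scheduler has *efficiency* $\eta$ if there is a constant $c$ such that
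$$\mathbb E[P_T]\ge \eta\,\mathrm{OPT}_W(T)-c\quad\text{for all traces and all }T.\tag{2}$$
Let $\eta(B,W)$ be the supremum of the efficiencies achievable with buffer $B$. The *regret* on a trace is
$$\mathrm{Reg}(T)=\max_{t\le T}\ \mathbb E[\mathrm{OPT}_W(t)-P_t].\tag{3}$$
We write $\log^*x$ for the number of natural logarithms needed to reduce $x$ to at most $1$.

## III. Algorithm Design

We first present CRS and motivate its exponent. We then give a second scheduler for FIFO paths.

### A. The Cube-Root Scheduler

CRS has one integer parameter $n$. Define
$$F(z)=(z/n)^{2/3},\qquad \pi_k=F(k)-F(k-1),\quad k=1,\dots,n.$$
The probabilities $\pi_k$ are decreasing and roughly proportional to $k^{-1/3}$.

> **Algorithm 1: CRS($n$).** In each slot $t$:
> 1. Draw $k_t\sim\pi$, independently of the past.
> 2. Let the *candidate* be the $k_t$-th smallest packet outside $A_{t-1}$.
> 3. Send the candidate if it lies in the window. Otherwise send packet $P_{t-1}+1$.

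CRS ignores the path label and does not record what it has sent. It makes no distinction between a first transmission and a retransmission.

### B. Choice of the Exponent

The following calculation is only intuition and is not used in the proofs. Suppose rank $k\le n$ has weight $k^{-\beta}$, with $0<\beta<1/2$. A packet at rank $k$ moves forward at rate $(k/n)^{1-\beta}$ per delivery. It therefore reaches the front after about $n/\beta$ deliveries, and the buffer must be about that large. Two draws coincide with probability about $(1-\beta)^2/((1-2\beta)n)$. With $W$ packets in flight and $n=\beta B$, the wasted fraction is about
$$\frac{(1-\beta)^2}{\beta(1-2\beta)}\cdot\frac WB=\Big(4+\frac{(1-3\beta)^2}{\beta(1-2\beta)}\Big)\frac WB.$$
This is smallest at $\beta=1/3$.

### C. A Block Scheduler for FIFO Paths

On a FIFO path, a second copy of a packet cannot overtake the first. The next scheduler uses this fact.

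> **Algorithm 2: Block scheduler.** Split the stream into consecutive blocks of $B$ packets. In each slot $t$:
> 1. Take the first block that is not fully acknowledged.
> 2. Among its unacknowledged packets not yet sent on path $p_t$, send one uniformly at random.
> 3. If there is no such packet, send packet $P_{t-1}+1$.

## IV. Applications and Algorithm Analysis

We consider two applications. In the first the buffer is prescribed, and in the second it may be chosen to minimize regret. All proofs are in the appendices.

### A. Buffer Constrained Multi-path Scheduling

Our main result describes the trade-off between buffer and goodput.

**Theorem 1.** Over arbitrary traces, the following hold.

(a) As $W\to\infty$, uniformly in $B\ge W$,
$$\eta(B,W)=(1+o(1))\min\Big\{1,\frac{B}{W\log^*W}\Big\}.$$

(b) If $W\ge2$ and $B/(W\log^*W)\to\infty$, then
$$1-\eta(B,W)\le(4+o(1))\frac WB.$$
If also $\ln B=o(W)$, then $1-\eta(B,W)=(4+o(1))W/B$.

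(c) For all finite $B,W\ge1$, the best efficiency of a deterministic scheduler is exactly $1/W$.

CRS attains (a) with $n=\lceil W\sqrt{\log^*W}\rceil$, and (b) with a suitable $n=(1-o(1))B/3$.

The impossibility result in (a) already holds on $W$ lossless FIFO paths, and against the weaker benchmark $\mathrm{BUF}_W$. The one in (b) holds for i.i.d. delays and losses with a known distribution.

Next we give both schedulers the same buffer. The *competitive ratio* is the infimum of all $r$ for which some online scheduler guarantees $\mathbb E[P_T]\ge \mathrm{BUF}_B(T)/r-c$ for some constant $c$.

**Theorem 2.** Let $\kappa=\min\{K,B\}$. On every FIFO trace with $K$ paths, Algorithm 2 satisfies
$$\mathbb E[P_T]\ge\frac{\mathrm{BUF}_B(T)}{\log^*\kappa+11}-B.$$
As $\kappa\to\infty$, the competitive ratio on these traces is $(1+o(1))\log^*\kappa$.

Treating each slot as a separate path gives the same conclusions for arbitrary traces, with $\kappa=B$.

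### B. Multi-path Scheduling with a Free Buffer

**Theorem 3.** There is an absolute constant $C$ such that the following hold for $W\ge2$ and $T\ge CW(\log^*W)^2$. With $B=\lceil\sqrt{WT}\rceil$ and a suitable $n$, CRS has $\mathrm{Reg}(T)\le8\sqrt{WT}$ on every trace. Every online scheduler, even with an unlimited buffer, has $\mathrm{Reg}(T)\ge\sqrt{WT}/10$ on some trace with two lossless FIFO paths.

This connects to the maxRTT constrained application of [1]. A scheduler that uses only slots with $d_t\le C_r$ has at most $C_r+1$ packets in flight. With $W=C_r+1$, CRS thus comes within $O(\sqrt{WT})$ of the goodput of every such scheduler, including a clairvoyant one. CRS itself obeys the buffer requirement. It does not cap the RTT of individual copies.

### C. Theoretical Guarantee of CRS

All the guarantees for CRS follow from one finite-time bound.

**Theorem 4.** There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $n\ge m^{11}$, and $B,W\ge1$ be integers, and put
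$$\Lambda=\Big(1+\frac4{\sqrt m}\Big)\big(3n+W(m^2+\log^*n)\big).$$
On every trace and for every $T$, CRS($n$) satisfies
$$\mathbb E[P_T]\ge\min\Big\{1,\frac B\Lambda\Big\}\Big(1-\frac{4W}{3n}-6me^{-\sqrt m}\Big)\mathrm{OPT}_W(T)-2B.\tag{4}$$

The parameter $m$ appears only in the analysis. The proof measures time by the benchmark's transmissions. While the window is not binding, CRS falls behind essentially only through duplicates, which cost a fraction $4W/(3n)$. When the window binds, CRS has with high probability advanced by $B$ packets within the last $\Lambda$ benchmark transmissions.

## V. Discussions

*1) Independence of the trace.* Both algorithms fill every slot. Suppose the network and the congestion controller react to the timing and size of transmissions but not to their contents. Then the trace is independent of the algorithms' random choices, even with queueing. The benchmark is evaluated on that same trace. We do not model the shorter queues that it might obtain by sending less.

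*2) Coding.* The $\log^*$ factor is specific to uncoded transport. An ideal rateless code applied to blocks of $B$ packets has efficiency at least $B/(B+W)$, by property (S) in Appendix A.

*3) Scope of the bounds.* The constants in Theorem 4 are large, so the sharp statements describe asymptotic limits. The guarantee in Theorem 2 holds at every size. The hard traces for Theorem 1(b) and (c) have heavy loss. All our lower bounds concern the worst case, and learning can still help on predictable paths. We report no experiments.

## VI. Related Work

Raiciu et al. [2] introduce opportunistic retransmission to relieve a blocked MPTCP window. ECF [3] and BLEST [4] use path estimates to decide when to avoid a slow path, and OLMS [1] learns such estimates under user requirements. Our objective is in-order goodput, so our bounds are not bounds on the per-path regret of [1]. The standard buffer recommendation [6] is twice the total bandwidth times the largest RTT, which grows without bound when one path stalls. Theorem 1 depends only on the number of packets that the benchmark keeps in flight.

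Mathematical studies of in-order delivery mostly use stochastic channels. Combes et al. [7] bound starvation probabilities in multi-path streaming. Garcia-Saavedra et al. [8] combine coding with multi-path scheduling. Joshi et al. [9] trade throughput against smooth in-order decoding under block-wise feedback. We instead use competitive analysis with resource augmentation, following Sleator and Tarjan [10]. We know of no earlier tight analysis of this kind for the receive buffer.

The Do-All and Write-All problems concern redundant work by asynchronous processors [11]–[13], and random task selection is a standard tool there. Their basic form asks for the work needed to finish a fixed, unordered batch. Here the stream is ordered and the window slides. Carlsson and Eager [14] propose Zipf-distributed piece selection for peer-assisted streaming. Biasing a random choice toward early data by a power law is their idea. The exponent $1/3$, the worst-case guarantee, and the matching lower bound are our contribution.

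Iterated logarithms arise when a shrinking set of tasks receives a growing share of the resources. This mechanism is familiar from parallel hashing [15]. Lenzen and Wattenhofer [16] prove matching $(1\pm o(1))\log^*$ round bounds for symmetric parallel load balancing. Our tower recurrences use the same mechanism. The moment bound in Lemma 2 follows the negative correlation argument of Panconesi and Srinivasan [17].

## VII. Conclusion and Future Work

For uncoded transport on traces independent of the scheduler, a buffer of about $W\log^*W$ packets asymptotically replaces complete knowledge of the future. Well above that threshold, and for buffers subexponential in $W$, the remaining loss is $(4+o(1))W/B$. A memoryless randomized rule attains both limits.

Three questions remain open: the exact loss constant for fixed $W$, the constant for a fixed number of FIFO paths, and whether a learned predictor can be combined with CRS while keeping its worst-case guarantee.

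## Appendix A: Proof of Theorem 4

We use the following standard Chernoff bound. If $\mathbb E e^{\lambda X}\le\exp((e^\lambda-1)\mu)$ for all $\lambda\ge0$, then
$$\Pr(X\ge a)\le\exp\big(-(a-\mu)^2/(2a)\big)\quad\text{for }a>\mu.\tag{5}$$

Fix a trace and $T$. Let $g_1<\dots<g_N$ be a set of slots attaining $N=\mathrm{OPT}_W(T)$, and call these slots *good*. *Checkpoint* $j$ is the end of slot $g_{j+1}-1$ for $0\le j<N$, and the end of slot $T$ for $j=N$. We write $A(j)$, $P(j)$, and so on for values at checkpoint $j$.

At checkpoint $j$, at most $W-1$ of $g_1,\dots,g_j$ are unacknowledged. For $j<N$ this holds because they are all in flight together with $g_{j+1}$. For $j=N$ there are none.

For real $h>0$, an *$h$-stretch* is the interval from a checkpoint $j$ to checkpoint $j+\lceil h\rceil+W-1$. Its *length* is its number of good slots. A good slot is *internal* if it is both sent and acknowledged within the stretch. We have shown:

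**(S)** An $h$-stretch has length at most $h+W$ and has at least $h$ internal slots.

Checkpoints and internal slots depend only on the trace.

Let $Z_t$ be the smaller of $P_t+B$ and the $n$-th smallest packet outside $A_t$. This quantity is nondecreasing, and the packet sent in slot $t$ is at most $Z_{t-1}$. Hence every acknowledged packet lies below the $n$-th smallest unacknowledged one, and
$$Z_t=\min\{P_t+B,\ |A_t|+n\}.\tag{6}$$

### A. Duplicates

Call a good slot a *repeat* if its candidate equals the candidate of an earlier good slot that is still in flight.

**Lemma 1.** The expected number of repeats is at most $4WN/(3n)$.

*Proof.* Let $s<t$ be good slots, with $s$ in flight in slot $t$. Slot $s$ is not acknowledged by the end of slot $t-1$, and CRS uses only the acknowledged set and a fresh draw. By induction on time, $A_0,\dots,A_{t-1}$ are therefore determined by the draws other than $k_s$ and $k_t$.

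Condition on those other draws. The two candidates are then independent, and each has a law that is a relabeling of $\pi$. By Cauchy–Schwarz, they agree with probability at most
$$\sum_k\pi_k^2\le\int_0^nF'(z)^2\,dz=\frac4{3n}.$$
For each $t$ there are fewer than $W$ choices of $s$. ∎

### B. Clearing the Oldest Packets

**Lemma 2.** Let $0<y\le1$ and $\delta>0$, and condition on the history at the start of a $3n\delta$-stretch. Suppose that the $u\le ny^3$ smallest unacknowledged packets lie in the window. Let $u'$ be the number of them still unacknowledged at the end of the stretch. Then $\mathbb Eu'\le\mu$ and $\mathbb Ee^{\lambda u'}\le\exp((e^\lambda-1)\mu)$ for $\lambda\ge0$, where
$$\mu=n\int_0^y3v^2e^{-2\delta/v}\,dv\ \le\ n\min\big\{y^3-3\delta y^2+6\delta^2y,\ \ y^3e^{-2\delta/y}\big\}.\tag{7}$$

*Proof.* Label the packets by their initial ranks $1,\dots,u$, and put $h=3n\delta$. Fix $J\subseteq\{1,\dots,u\}$. While all packets of $J$ are unacknowledged, they stay in the window and their ranks do not increase. Each slot then carries one of them with conditional probability at least $\sum_{i\in J}\pi_i$. If this happens in an internal slot, that packet does not survive the stretch. Successive conditioning gives
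$$\Pr(\text{all of }J\text{ survive})\le\prod_{i\in J}e^{-h\pi_i}.$$
Thus $\mathbb Eu'\le\sum_{i\le u}e^{-h\pi_i}$, and
$$\mathbb Ee^{\lambda u'}=\sum_J(e^\lambda-1)^{|J|}\Pr(\text{all of }J\text{ survive})\le\exp\Big((e^\lambda-1)\sum_{i\le u}e^{-h\pi_i}\Big).$$
By Jensen's inequality, $e^{-h\pi_i}\le\int_{i-1}^ie^{-hF'(z)}dz$. Substituting $z=nv^3$ gives $hF'(z)=2\delta/v$, so the sum is at most $\mu$. The two bounds in (7) follow from $e^{-x}\le1-x+x^2/2$ and from $v\le y$, respectively. ∎

Put $M_0=3n+W(m^2+\log^*n)$ and $M=\lfloor(1+3/\sqrt m)M_0\rfloor$. Throughout, $m_0$ is a sufficiently large absolute constant.

**Lemma 3.** If $j+M\le N$, then $\Pr\big(P(j+M)<Z(j)\big)\le3e^{-\sqrt m}$.

*Proof.* Track the unacknowledged packets with index at most $Z(j)$. Initially there are at most $n$. At all later times, those that remain are the smallest unacknowledged packets and lie in the window. We apply Lemma 2 to consecutive stretches, in two phases.

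*Phase 1.* Let $\sigma=m^{-2}$ and $\delta=\sigma(1+4/m)$. For $y=1,1-\sigma,\dots,1/m+\sigma$, use one $3n\delta$-stretch to reduce the count from at most $ny^3$ to at most $n(y-\sigma)^3$. Since $(y-\sigma)^3\ge y^3-3\sigma y^2$, (7) gives
$$(y-\sigma)^3-\frac\mu n\ \ge\ y\Big(\frac{12y}{m^3}-6\delta^2\Big)\ \ge\ \frac3{m^5}.$$
Here we used $y\ge1/m$ and $(1+4/m)^2\le3/2$. By (5), each step fails with probability at most $e^{-n/m^{10}}\le e^{-m}$. There are at most $m^2$ steps, and by (S) their total length is at most $3n(1+4/m)+m^2W$. If all succeed, at most $n/m^3$ packets remain.

*Phase 2.* Let $z_0=\sqrt m$ and $z_{i+1}=e^{z_i/6}$. Suppose that at most $nz_i^{-6}$ packets remain. Apply Lemma 2 with $y=z_i^{-2}$ and $\delta=1/z_i$, so that $\mu\le ne^{-2z_i}$. By Markov's inequality, more than $nz_{i+1}^{-6}=ne^{-z_i}$ packets remain with probability at most $e^{-z_i}$.

For large $m$ we have $z_{i+1}\ge2z_i$, $z_0/12>1$, and $z_{i+1}/12\ge e^{z_i/12}$. After $\log^*n$ successful steps, $z_i>n$, so no packet remains. This phase has length at most $6n/\sqrt m+W\log^*n$.

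The two phases have total length at most $M$. They fail with probability at most $m^2e^{-m}+2e^{-\sqrt m}\le3e^{-\sqrt m}$. ∎

### C. Combining the Two Bounds

Let $\gamma=\lceil M/m\rceil$ and $\rho=\min\{1,B/\Lambda\}$. Since $W\le M_0/m^2$, for large $m$ we have
$$M+\gamma+W\le\Lambda\le2m\gamma.$$
Call the multiples of $\gamma$ in $[0,N-M]$ *grid points*. There are at most $N/\gamma$ of them. A grid point $j$ *fails* if $P(j+M)<Z(j)$. By Lemma 3, the number $\Phi$ of failing grid points satisfies
$$\Lambda\,\mathbb E\Phi\le6me^{-\sqrt m}N.\tag{8}$$
Call checkpoint $i$ *blocked* if $Z(i)=P(i)+B$. Let $R(i,j]$ be the number of repeats among $g_{i+1},\dots,g_j$.

Fix a checkpoint $j$. Let $i\le j$ be the last blocked checkpoint, or $i=0$ if there is none. We claim that
$$Z(j)-Z(i)\ge\rho\big(j-i-W-R(i,j]\big).\tag{9}$$
This is clear if $i=j$. Otherwise checkpoints $i+1,\dots,j$ are not blocked, so slots $g_{i+2},\dots,g_j$ all send their candidates. Those that are not repeats carry distinct packets outside $A(i)$. Indeed, if two carried the same packet, the earlier slot would still be in flight in the later one, making the later one a repeat. All but at most $W-1$ of these slots are acknowledged by checkpoint $j$. By (6),
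$$Z(j)-Z(i)\ge|A(j)|-|A(i)|\ge j-i-W-R(i,j].$$
The left side is nonnegative and $\rho\le1$, so (9) follows.

If $i\ge M$, let $j'$ be the largest grid point with $j'\le i-M$. Then $i-j'+W\le\Lambda$. If $j'$ does not fail,
$$Z(i)=P(i)+B\ge Z(j')+B\ge Z(j')+\rho(i-j'+W).$$
If it fails, we still have $Z(i)\ge Z(j')$. In either case, adding (9) gives
$$Z(j)-Z(j')\ge\rho\big(j-j'-R(j',j]-\Lambda\,\mathbf 1\{j'\text{ fails}\}\big).$$

Start from $j=N$ and repeat this step with $j'$ in place of $j$. When $i<M$, apply (9) once more and stop. The grid points used are distinct, so summing gives
$$Z(N)\ge\rho\big(N-R(0,N]-\Lambda\Phi-M-W\big).$$
Finally, $P_T\ge Z(N)-B$ and $\rho(M+W)\le B$. Taking expectations and using Lemma 1 and (8) proves (4). ∎

## Appendix B: Achievability in Theorems 1–3

### A. Theorem 1

For (a), let $\ell=\log^*W$, $n=\lceil W\sqrt\ell\rceil$, and $m=\lfloor\ell^{1/4}\rfloor$. Then $\log^*n\le\ell+1$, so $\Lambda=(1+o(1))W\ell$. The middle factor in (4) tends to $1$, independently of $B$.

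For (b), let $\alpha=B/W$ and $m=\lceil4\ln^2\alpha\rceil$. Then $6me^{-\sqrt m}=o(1/\alpha)$ and $m^2=o(\alpha)$. Also
$$\log^*B\le1+\log^*\max\{W,\alpha\}=o(\alpha).$$
We can therefore choose $n=(1-o(1))B/3$ with $\Lambda\le B$, and eventually $n\ge m^{11}$. Now (4) gives
$$\mathbb E[P_T]\ge\big(1-(4+o(1))W/B\big)\mathrm{OPT}_W(T)-2B.\tag{10}$$

For (c), send packet $P_{t-1}+1$ in every slot. A $1$-stretch has length $W$ and contains an internal slot, so $P$ increases during it. Hence $P_T\ge\lfloor \mathrm{OPT}_W(T)/W\rfloor$. ∎

### B. Theorem 2

By (1), it suffices to compare with $\mathrm{OPT}_B$, so use the checkpoints of Appendix A with $W=B$. Modify the trace after time $T$ by acknowledging all pending slots at time $T+1$ and making every later slot a good slot with zero delay. This preserves FIFO and does not change $P_T$.

Suppose that the current block has $u\ge1$ unacknowledged packets at the start of an $h$-stretch. Consider one of them, and an internal slot at which it is still unacknowledged. If it was already sent on that slot's path, FIFO ensures that it is acknowledged within the stretch. Otherwise it is chosen with probability at least $1/u$. So the number $u'$ of survivors satisfies
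$$\mathbb Eu'\le ue^{-h/u}.\tag{11}$$
If $h\ge Ku$, then $u'=0$. In that case some path has $u$ internal slots. A surviving packet would be eligible in each of them, so they would carry $u$ distinct packets from those remaining, including the survivor itself.

Let $z_0=8$ and $z_{i+1}=e^{z_i/2}$. Starting from any checkpoint, we bound the length needed to finish the current block, using (S), (11), and Markov's inequality.

- Repeat $6B$-stretches until $u\le B/z_0^2$. Each fails with probability at most $64e^{-6}$, so the expected length is at most $7B/(1-64e^{-6})<8.4B$.
- For $i=0,\dots,\log^*\kappa-1$, repeat $(B/z_i)$-stretches until $u\le B/z_{i+1}^2$. Each fails with probability at most $z_i^{-2}$. The expected length at level $i$ is at most $(B+B/z_i)/(1-z_i^{-2})=B+B/(z_i-1)$, and $\sum_i1/(z_i-1)<0.2$.
- Since $z_{i+1}/4\ge e^{z_i/4}$, we now have $u<B/\kappa$. If $\kappa=B$, the block is finished. Otherwise one $B$-stretch, of length at most $2B$, finishes it.

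Such a cycle has conditional expected length at most $B(\log^*\kappa+11)$. Run cycles consecutively from checkpoint $0$, and let cycle $\nu$ be the first to end after checkpoint $N$. Since $\nu\le N+1$, optional stopping gives $N\le B(\log^*\kappa+11)\,\mathbb E\nu$. The bound follows from $P_T\ge B(\nu-1)$. ∎

### C. Theorem 3

We have $B\ge\sqrt C\,W\log^*W$. For large $C$, (10) holds at every time $t$ with $5$ in place of $4+o(1)$. Since $\mathrm{OPT}_W(t)\le T$ for $t\le T$, the regret is at most $5WT/B+2B\le8\sqrt{WT}$. ∎

## Appendix C: Lower Bounds in Theorems 1–3

A guarantee that holds on every trace also holds in expectation over a random trace. We use this fact in Sections A, B, and D below.

### A. Theorem 1(a) and Theorem 2

The trace with zero delays shows that $\eta(B,W)\le1$. The remaining claims follow from the next lemma. For Theorem 1(a), take $\kappa=W$ and use (1). For Theorem 2, take $W=B$.

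**Lemma 4.** Let $\kappa\le W\le B$. Suppose that an online scheduler with buffer $B$ guarantees $\mathbb E[P_T]\ge\eta\,\mathrm{BUF}_W(T)-c$ on all lossless FIFO traces with $\kappa$ paths. Then, as $\kappa\to\infty$,
$$\eta\le(1+o(1))\frac B{W\log^*\kappa}.$$

*Proof.* Let $L=\lfloor\log^*\kappa-\sqrt{\log^*\kappa}\rfloor$ and $q=L^{-2}$.

*The trace.* Time is divided into independent periods of $L$ rounds. A round has $W$ slots, shared among the paths in a fixed way, with at most $2W/\kappa$ per path. In each round, every path tosses a coin that shows heads with probability $q$. From the round of its first head until the end of the period, the path is *stalled*. Stalled slots are acknowledged at the end of the period, and all other slots at the end of their round. This trace is lossless and FIFO.

A clairvoyant scheduler with buffer $W$ can use every slot that is not stalled. Its expected goodput per period is at least $LW(1-q)^L\ge(L-1)W$.

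*One round.* Let $V$ be the largest packet that the online scheduler has sent before a given period, with $V=0$ if there is none. Consider packets $V+1,\dots,V+\lceil W/L\rceil$. Call such a packet *pending* if all its copies so far, if any, were sent in stalled slots.

Suppose that at least $W/x$ packets are pending before a round. The transmissions in the round are chosen without information about its coins, so condition on them. At least $W/(2x)$ pending packets receive at most $2x$ copies in the round. Let $Y$ count those among them for which every path carrying a copy in this round tosses heads. These packets remain pending, and
$$\mathbb EY\ge\frac{W}{2x}\,q^{2x}.$$
A packet with at most $2x$ copies shares a path in this round with at most $4xW/\kappa$ packets, counting itself. Hence $\operatorname{Var}Y\le(4xW/\kappa)\,\mathbb EY$. With $x'=4xq^{-2x}$, Chebyshev's inequality gives
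$$\Pr(Y<W/x')\le\Pr(Y<\mathbb EY/2)\le8xx'/\kappa.$$

*One period.* Let $x_0=L$ and $x_{i+1}=4x_iL^{4x_i}$. Except with probability $8Lx_L^2/\kappa$, some packet is pending after all $L$ rounds. For large $L$ we have $x_{i+1}^3\le\exp(x_i^3)$ and $8L^3x_L^2\le\exp(x_L^3)$. Therefore
$$\log^*(8L^3x_L^2)\le L+1+\log^*(L^3)<\log^*\kappa,$$
so the exceptional probability is at most $L^{-2}$.

If a packet stays pending, the prefix is at most $V+W/L$ until the period ends. Flow control then limits the increase in $V$ to $B+W/L$. In every case the increase is at most $B+LW$. The expected increase per period is thus at most $B+2W/L$.

Goodput never exceeds the largest packet sent. Letting the number of periods grow gives
$$\eta\le\frac{B+2W/L}{(L-1)W}=(1+o(1))\frac B{W\log^*\kappa}.\qquad∎$$

### B. Theorem 1(b)

The assumptions imply that $W\to\infty$ and $W/B\to0$. Put
$$q=1/B,\qquad w=W-\sqrt{2W\ln B}=(1-o(1))W,\qquad\theta=q/w.$$

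*The trace.* Each slot $s$ independently *succeeds* with probability $q$, and has an independent exponential variable $E_s$ of rate $\theta$. Set $d_s=\lfloor E_s\rfloor$ if it succeeds and $d_s=\infty$ otherwise.

For the analysis, slot $s$ is sent at real time $s$ and *resolved* at time $s+E_s$, when its success or failure is revealed. The scheduler's decisions are adapted to the filtration generated by these resolutions and its own random bits. The set $A_T$ consists of the packets with a successful copy resolved before time $T+1$.

*The benchmark.* The number of earlier successful slots in flight in a given slot is a sum of independent indicators. Its mean is at most $q\sum_{k\ge1}e^{-\theta k}\le w$. By (5), it reaches $W$ with probability at most $1/B$.

Select every successful slot that finds fewer than $W$ earlier successful slots in flight. At most $W$ selected slots are ever in flight together, as one sees by considering the latest of them. The expected number of successful slots still unacknowledged at time $T$ is at most $w$. Hence
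$$\mathbb E\,\mathrm{OPT}_W(T)\ge(1-1/B)qT-w.$$
A scheduler with efficiency $\eta>0$ therefore satisfies
$$\mathbb EP_T\ge\xi qT-O(1),\qquad\xi=\eta(1-1/B).\tag{12}$$

*The cost of duplicates.* Let $c_x(\tau)$ be the number of unresolved copies of packet $x$ just before time $\tau$, and set it to $0$ once $x$ has been acknowledged. By memorylessness, the first acknowledgment of $x$ has intensity $h_x=\theta qc_x$. We use the defining property of an intensity [18]: for any nonnegative predictable weight, the expected sum of the weights at the events equals the expected integral of weight times intensity. Define
$$S=\mathbb E\int_1^{T+1}\sum_xh_x(\tau)^2\,d\tau.$$

When $x$ is first acknowledged, $c_x-1$ other copies are unresolved. Each succeeds with conditional probability $q$ and delivers nothing new. The expected number of successful slots up to $T$ is $qT$, so
$$qT\ge\mathbb E|A_T|+\mathbb E\int_1^{T+1}\sum_xq(c_x-1)h_x\,d\tau=(1-q)\,\mathbb E|A_T|+\frac S\theta.\tag{13}$$

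*A finite window forces $S$ to be large.* Split the stream into consecutive groups of $b=\lceil\sqrt B\rceil$ packets. Let $u_j(\tau)$ be the number of unacknowledged packets in group $j$ just before time $\tau$. Give each first acknowledgment in group $j$ the weight $u_j^{-1/2}$. A completed group collects total weight
$$\phi=\sum_{k=1}^bk^{-1/2}\ge2\sqrt b-2.$$
At most $u_j$ packets of group $j$ have $h_x>0$. By Cauchy–Schwarz, the rate at which an unfinished group collects weight is
$$u_j^{-1/2}\sum_{x\text{ in group }j}h_x\le\Big(\sum_{x\text{ in group }j}h_x^2\Big)^{1/2}.$$
Every packet with $h_x>0$ lies in the current window. So at any time, at most $B/b+2$ groups have a nonzero rate. A second application of Cauchy–Schwarz, over groups, time, and the probability space, gives
$$\phi\Big(\frac{\mathbb EP_T}b-1\Big)\le\sqrt{T(B/b+2)\,S}.\tag{14}$$

Combine (12)–(14), use $|A_T|\ge P_T$, divide by $qT$, and let $T\to\infty$. This yields
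$$1\ge(1-q)\xi+\frac{\phi^2}b\cdot\frac{w\,\xi^2}{B+2b}\ge(1-q)\xi+(4-o(1))\frac WB\,\xi^2.$$
Either $\xi\le1-5W/B$, or $\xi^2\ge1-o(1)$. Since $1/B=o(W/B)$, both cases give $\eta\le1-(4-o(1))W/B$. ∎

### C. Theorem 1(c)

Use rounds of $(B+1)W$ slots, with acknowledgments only at the ends of rounds. A deterministic scheduler's choices in a round are fixed by the earlier rounds. Each slot carries one of the $B$ packets in the window, or is idle or carries a packet below the window. Group the last two cases together, giving $B+1$ classes.

Some class contains at least $W$ slots. Acknowledge $W$ of them at the end of the round, and lose all other slots. Then $|A|$ grows by at most $1$ per round, while $\mathrm{OPT}_W$ grows by $W$. Because the scheduler is deterministic, this trace can be fixed in advance. ∎

### D. Theorem 3

Let $w=W-1$. Let $\Delta$ be the larger of $w$ and the scheduler's worst regret on traces with two lossless FIFO paths. Put $r=\lceil4\Delta/w\rceil$, so that $r\ge4$ and $rw\le5\Delta$.

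Divide time into periods of $3r$ bursts, each of $w$ slots. In each period, draw $J$ independently and uniformly from $\{1,\dots,r\}$.

- Bursts before $J$ use path 1 and are acknowledged at the end of the burst.
- Burst $J$ uses path 1 and is acknowledged at the end of the period.
- Later bursts use path 2 and have zero delay.

At most $W$ slots are ever in flight. Thus $\mathrm{OPT}_W(t)$ is the number of acknowledged slots, and $\mathrm{OPT}_W(t)-P_t\ge0$.

Consider a complete period within the horizon, starting after slot $t_0$, and let $t_1=t_0+rw$. Compare it with a reference trace that has the same earlier periods, and in which the first $r$ bursts all use path 1 and are acknowledged at their ends. On the reference trace, $\mathbb EP_{t_1}\ge t_1-\Delta$. So, in expectation, at least $rw-\Delta$ slots in $(t_0,t_1]$ carry a packet with index at most $t_1$.

Burst $J$ has the same contents on both traces. In expectation it therefore has at least $w-\Delta/r$ such slots.

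Let $t_2=t_0+3rw-1$. On the actual trace, $\mathrm{OPT}_W(t_2)=t_2-w\ge t_1+rw$. Markov's inequality gives $\Pr(P_{t_2}<t_1)\le\Delta/(rw)$. Outside this event, all those slots of burst $J$ deliver packets that are already acknowledged. Each period thus has at least $w-2\Delta/r\ge w/2$ redundant slots in expectation.

At the end of the last complete period, this gives
$$\Delta\ge\frac w2\Big\lfloor\frac T{3rw}\Big\rfloor\ge\frac{wT}{30\Delta}-\frac\Delta2.$$
Hence $\Delta\ge\sqrt{wT/45}\ge\sqrt{WT}/10$. For $T>45w$ we have $\Delta>w$, so $\Delta$ is the worst regret. ∎
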